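\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\begin{document}

\title{The Wilks Constant of Bias-Corrected Empirical Likelihood\\ Is Four in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine the limit of Lian's bias-corrected empirical likelihood ratio for functional kernel regression when the covariate is truly infinite-dimensional. At a test curve drawn from the design, the limit is $4\chi_1^2$, so a nominal $95\%$ interval has asymptotic coverage $67.3\%$. The constant is the same for every infinite-dimensional Gaussian law on a separable Banach space and for all the usual compactly supported kernels. No small ball asymptotics are assumed. At the mean curve of a Brownian-type covariate, the interval instead collapses to a point. For the uniform kernel with a global bandwidth, we also find the lowest coverage over all designs on all separable metric spaces. When the bias is negligible it is $61.9\%$, which corresponds to $5\chi_1^2$.

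\noindent\textbf{Keywords:} Bias correction; Empirical likelihood; Functional data analysis; Log-concave measure; Wilks's theorem; Young's inequality.

\section{Introduction}
Kernel regression needs only the distances between covariates, and so it applies to curves as readily as to vectors. Its distribution theory also carries over. Asymptotic normality was proved by \cite{masry05} and \cite{ferraty07}, the bootstrap was justified by \cite{ferraty10}, and \cite{lian09} obtained a Wilks theorem for empirical likelihood. To avoid undersmoothing, \cite{lian09} also proposed subtracting $\hat r(X_i)-\hat r(x_0)$ from each response, where $\hat r$ is the kernel estimator itself, and stated a $\chi_1^2$ limit for the corrected ratio.

For a scalar covariate such corrections are now well understood. The corrected point estimate is the twicing estimator \citep{stuetzle79}, and the corrected ratio is a form of the residual-adjusted empirical likelihood of \cite{xue07}. Noise in an estimated bias can matter to first order \citep{calonico14}, and plug-in estimates can change the limit of an empirical likelihood ratio \citep{hjort09}. The closest work to ours is \cite{fang25}. For local linear smoothing on an interval, they show that the limit is a multiple of $\chi_1^2$, different from $\chi_1^2$, when the pilot and main bandwidths have the same order. They also construct weights that restore the usual calibration. The same effect makes Theorem 2 of \cite{lian09} incorrect as stated, already on the real line (see Section 3).

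This leaves the case for which the method was designed. The kernel conditions of that theorem force the small ball probability to be bounded below by a power of the radius, which excludes every infinite-dimensional Gaussian process. The finite-dimensional calculation is no guide either. It expresses the constant through the convolution of the kernel with itself, and it needs neighboring balls to have nearly equal probabilities. In a function space there is no Lebesgue measure, and neighboring balls can have probabilities of entirely different orders. What, then, is the coverage of the corrected interval? To our knowledge the question has not been studied.

We show that the answer is simpler than in finite dimension. At a typical curve the limit is $4\chi_1^2$, whatever the covariance, the norm and the kernel. The corrected estimator is twice the kernel estimator minus a doubly smoothed estimator, and we prove that the noise of the latter is negligible. The geometric reason is that balls centered at two neighbors of the test curve either have much larger probability than the test ball or hardly overlap. We derive this from the sharp Young inequality, which \cite{arias98} used to study distances between uniform points in a finite-dimensional ball. Here it is applied to finite-dimensional sections of balls. The volumes of these sections vary, and we show that for a log-concave law the loss from this variation is smaller than the gain from Young's inequality.

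Two further results describe the scope of the constant four. The test curve must be typical: at the mean of a Gaussian process with polynomially decaying eigenvalues, the confidence set is a single point with probability tending to one. Some structure on the design is also needed, but for the uniform kernel its absence can raise the average constant only to five, and five is attained.

Section 2 states the three theorems. Section 3 evaluates the limiting coverage in examples, and Section 4 concludes. The conditions and all proofs are in the Appendix.

\section{Bias-corrected empirical likelihood in infinite dimension}
\subsection{Nonparametric functional model}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where
\[Y=r(X)+\epsilon,\qquad E(\epsilon|X)=0,\qquad Var(\epsilon|X)=\sigma^2(X).\]
The covariate has law $\Pi$ on a separable metric space $(H,d)$, and $r$ is H\"older continuous with exponent $\alpha$. A semi-metric is handled by identifying points at distance zero. We write $B(x,s)$ for the closed ball and $\phi_x(s)=\Pi(B(x,s))$.

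The test curve is $X_0$. Unless it is said to be fixed, it is drawn from $\Pi$ independently of the sample, as in the simulations of \cite{lian09}. Let $\cX$ be the $\sigma$-field generated by $X_0,\ldots,X_n$. For a bandwidth $h$, put
\[q=\phi_{X_0}(h),\qquad k=nq.\]
We allow both a \emph{global} bandwidth, for which $h$ is nonrandom, and a \emph{local} one, for which $h$ depends on $X_0$ in such a way that $q$ is nonrandom.

Set $K_i=K(d(X_i,X_0)/h)$ and $K_{ij}=K(d(X_i,X_j)/h)$, and define the row vector $w$ and the matrix $W$ by
\[w_i=\frac{K_i}{\sum_{l=1}^nK_l},\qquad W_{ij}=\frac{K_{ij}}{\sum_{l=1}^nK_{il}}.\]
Then $\hat r(X_0)=\sum_jw_jY_j$ and $\hat r(X_i)=\sum_jW_{ij}Y_j$. Lian's corrected statistic is
\[lr_n^*(\mu)=-2\log\max\Big\{\prod_{i=1}^nnp_i:\ \sum_ip_iK_i\big(Y_i-\hat r(X_i)+\hat r(X_0)-\mu\big)=0\Big\},\]
where the maximum is over probability vectors $(p_i)$, and is zero if none is feasible. The statistic vanishes at $\mu=\sum_j\ell_jY_j$, where $\ell=2w-wW$. With $|\cdot|$ denoting the Euclidean norm, let
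\[\mu_n^*=\sum_j\ell_jr(X_j),\qquad \kappa_n=|\ell|^2/|w|^2 .\]
Thus $\mu_n^*$ is the conditional mean of the corrected estimator. The event $\sum_iK_i=0$ will always have vanishing probability, and we put $\kappa_n=1$ on it. Finally, $F$ is the distribution function of $\chi_1^2$.

\subsection{Inference at a typical curve}
Condition (c3) in the Appendix holds for every Gaussian law with infinite-dimensional support in a separable Banach space. It also holds for infinite Karhunen--Lo\`eve expansions with independent log-concave scores.

\begin{theorem}\label{th:1}
Assume conditions (c1)--(c4) in the Appendix.

(a) Suppose that $\sum_iK_i\to\infty$ in probability, which is automatic if $K(1)>0$. Then $\kappa_n\to4$ in probability and
\[lr_n^*(\mu_n^*)\to4\chi_1^2\quad\mbox{in distribution}.\]
If also $kh^{2\alpha}\to0$ in probability, then $lr_n^*(r(X_0))\to4\chi_1^2$ in distribution.

(b) With neither of the extra assumptions in (a), for every $c>0$,
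\[\limsup_{n\to\infty}P\{lr_n^*(r(X_0))\le c\}\le F(c/4).\]

(c) Suppose that $\hat r(X_i)$ is computed without the $i$th observation whenever some other observation has positive weight. Then the conclusions of (a) hold without the assumption on $\sum_iK_i$.
\end{theorem}

The limit at $\mu_n^*$ shows that the undercoverage is not caused by remaining bias, and part (b) shows that bias cannot make up for it. The uncorrected ratio, evaluated at $\sum_jw_jr(X_j)$, tends to $\chi_1^2$ under (c1)--(c4), so the factor is due to the correction alone.

The assumption on $\sum_iK_i$ has a simple role. In infinite dimension most of a ball can lie very near its boundary. If $K(1)=0$, the weight $K(0)$ that a curve gives to itself may then dominate the weights of all its neighbors. Preventing this can conflict with undersmoothing, which is why we include (b) and (c).

\subsection{Inference at the mean curve}
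Small ball probabilities are usually computed at the mean or at a smooth shift of it. Such centers behave differently from random ones \citep{dereich05}, and for the corrected interval the difference is drastic.

\begin{theorem}\label{th:2}
Assume (c1) and (c2). Let $X$ be a centered Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda_j\asymp j^{-\gamma}$ for some $\gamma>1$. Fix $X_0=x_0$ such that $\log\phi_{x_0}(s)/\log\phi_0(s)\to1$ as $s\to0$. There is $\delta>0$, depending only on $\Pi$, such that if $k\to\infty$ and $k\le n^\delta$, then
\[P\{lr_n^*(\mu)=\infty\mbox{ for every }\mu\ne\hat r(x_0)\}\to1,\]
and the coverage of $r(x_0)$ tends to zero for every finite cutoff. The bound $k\le n^\delta$ holds for large $n$ whenever $k\to\infty$, $h\to0$ and $kh^{2\alpha}=O(1)$.
\end{theorem}

The last three requirements form the bandwidth condition of \cite{lian09}. The condition on $x_0$ holds throughout the Cameron--Martin space, where $\phi_{x_0}(s)\asymp\phi_0(s)$ \citep{bogachev98}. For Brownian motion in $L^2[0,1]$, it therefore covers every continuously differentiable curve starting at zero. The mechanism is that $x_0$ has many neighbors in the sample, while none of them has a sample neighbor of its own. All the relevant residuals are then exactly zero.

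\subsection{Inference in arbitrary metric spaces}
For a random test curve and the uniform kernel, no design can produce such a collapse.

\begin{theorem}\label{th:3}
Let $\Pi$ be any law on any separable metric space, and let $K=I_{[0,1]}$. Assume (c2), and (c4) with a global bandwidth.

(a) For every $n$ we have $\kappa_n\ge1$ and $E\kappa_n\le5$. Moreover, $lr_n^*(\mu_n^*)/\kappa_n\to\chi_1^2$ in distribution.

(b) If $kh^{2\alpha}\to0$ in probability and $0<c\le12$, then every limit point of $P\{lr_n^*(r(X_0))\le c\}$ lies in $[F(c/5),F(c)]$.

(c) There are a compact metric space, a law $\Pi$ and bandwidths satisfying these assumptions for which $lr_n^*(r(X_0))\to5\chi_1^2$ in distribution.
\end{theorem}

The range $c\le12$ includes all nominal levels up to $99.9\%$. Since $\kappa_n$ is computed from the pairwise distances, part (a) also gives a calibration for $\mu_n^*$ that needs no regularity of the design.

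\section{Numerical results}
The figures in this section are evaluations of limits, not simulations. For comparison with finite dimension, let $X$ be uniform on $[-1,1]^p$ with the maximum norm. Take $X_0=0$, $h=n^{-1/(p+2)}$, $r=0$ and standard normal errors. Let $\bar K$ be $K(\|\cdot\|)$ normalized to integrate to one. Bernstein's inequality and a union bound give, uniformly in $j$,
\[n(h/2)^p\ell_j=(2\bar K-\bar K*\bar K)(X_j/h)+o_p(1).\]
Lemma \ref{lem:el} in the Appendix, with $b_i=1$, then gives the limit $\kappa\chi_1^2$, where
\[\kappa=\int(2\bar K-\bar K*\bar K)^2\Big/\int\bar K^2 .\]
This is the Nadaraya--Watson counterpart of the scaled limit in \cite{fang25}. For the uniform kernel, $\kappa=4-4(3/4)^p+(2/3)^p$.

For $p=1$ and $K(s)=1-s$ we obtain $\kappa=149/105$, although all the conditions of Theorem 2 of \cite{lian09} hold. The gap is in Lemma 2 of that paper. It treats a local average of $K(d(\cdot,x_0)/h)$ as consistent, whereas this function varies on the scale of the bandwidth.

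\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Design & Constant & Coverage\\
\hline
$p=1$, triangular kernel & 1.419 & 0.900\\
$p=1$, uniform kernel & 1.667 & 0.871\\
$p=2$, uniform kernel & 2.194 & 0.814\\
$p=4$, uniform kernel & 2.932 & 0.748\\
$p=10$, uniform kernel & 3.792 & 0.686\\
Gaussian process, typical curve (Theorem \ref{th:1}) & 4 & 0.673\\
Least favorable metric space (Theorem \ref{th:3}) & 5 & 0.619\\
Brownian motion, mean curve (Theorem \ref{th:2}) & $\infty$ & 0\\
\end{tabular}
\caption{\label{tab:1}Limiting coverage of the corrected interval at nominal level $95\%$, with negligible bias.}
\end{table}

Table \ref{tab:1} shows that most of the loss is already present in dimension four. \cite{lian09} reported higher coverage for $n\le500$ with cross-validated bandwidths. That design is two-dimensional in the semi-metric used, so Theorem \ref{th:1} does not apply to it, and we have not repeated the experiment.

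\section{Conclusions}
At a typical infinite-dimensional Gaussian curve, the residual correction doubles the standard error while empirical likelihood continues to measure the original one. In the setting of Theorem \ref{th:1}(a) or (c), multiplying the cutoff by four restores the nominal level for $\mu_n^*$, and for $r(X_0)$ when the bias is negligible. In the setting of Theorem \ref{th:2}, no cutoff helps. Our proofs concern independent observations and bandwidths that do not depend on the training sample. Mixing sequences and cross-validated bandwidths are not covered.

\section*{Appendix: Proofs}
The theorems refer to the following conditions.
\begin{itemize}
\item[(c1)] $K$ is nonincreasing and vanishes on $(1,\infty)$. For some $a\ge0$, $C^{-1}(1-s)^a\le K(s)\le C(1-s)^a$ on $[0,1]$.
\item[(c2)] $|r(x)-r(y)|\le Cd(x,y)^\alpha$ for some $\alpha>0$, the function $\sigma^2$ is continuous and positive, and $E(|\epsilon|^3|X)\le C$.
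\item[(c3)] $H$ is a separable Banach space, $d(x,y)=\|x-y\|$, and $\Pi$ is log-concave: $\Pi(tA+(1-t)B)\ge\Pi(A)^t\Pi(B)^{1-t}$ for compact $A,B$ and $0<t<1$. For every $m$ there are $e_1,\ldots,e_m\in H$ and continuous linear functionals $e_1^*,\ldots,e_m^*$, biorthogonal to them, such that $U=(e_j^*(X))_{j\le m}$ has a Lebesgue density and is independent of $Z=X-\sum_jU_je_j$.
\item[(c4)] $X_0$ has law $\Pi$ and is independent of the sample, and $k\to\infty$ in probability. Either $h$ is nonrandom and tends to zero, or $h$ is the smallest solution of $\phi_{X_0}(h)=q_n$ for a nonrandom $q_n\to0$.
\end{itemize}
Condition (c1) includes the uniform, triangular, quadratic and biweight kernels. As for (c3), Gaussian laws are log-concave \citep{borell74}. If the support is infinite-dimensional, choose the $e_j^*$ so that $U$ has identity covariance, and take $e_j=E[(U_j-EU_j)X]$. Then $U$ and $Z$ are uncorrelated, hence independent.

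Under (c3), $\Pi$ has no atoms. For $x$ in its support, $s\mapsto\phi_x(s)$ is positive and log-concave on $(0,\infty)$. It is therefore continuous, and it tends to zero at zero. In particular, the local bandwidth exists and tends to zero almost surely.

Below, $C$ denotes constants that may change from line to line, and $a_n\asymp_pb_n$ means that the ratio and its reciprocal are both $O_p(1)$. We write $W_i$ for the $i$th row of $W$, $\delta_i$ for the $i$th unit vector, and $bw$ for the vector $(b_iw_i)$. From $\ell=w+(w-wW)$ and (c2),
\begin{equation}\label{eq:bias}
|\mu_n^*-r(X_0)|\le Ch^\alpha .
\end{equation}
The first lemma is the standard quadratic expansion \citep{owen01,hjort09}, in a form that permits large bias and degenerate residuals.

\begin{lemma}\label{lem:el}
Assume (c2) and $h=o_p(1)$. Let $w$ be any probability vector, $W$ any stochastic matrix and $b\in[0,1]^n$, all $\cX$-measurable, with $w$ and $wW$ supported on $\{i:d(X_i,X_0)\le2h\}$. Define $\hat r$, $\ell$, $\mu_n^*$ and $lr_n^*$ from them, with $w_i$ in place of $K_i$. Suppose that

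(i) $|\ell|\asymp_p|w|$ and $\max_i(w_i+|\ell_i|)=o_p(|w|)$;

(ii) $\sum_iw_i^2|W_i-(1-b_i)\delta_i|^2=o_p(|w|^2)$.

\noindent Then, for $\cX$-measurable $\mu_n=r(X_0)+o_p(1)$ and positive $c\asymp_p1$,
\[P\{lr_n^*(\mu_n)\le c\,|\,\cX\}=P\Big\{|\xi+\beta_n|\le\sqrt c\,\frac{|bw|}{|\ell|}\,\Big|\,\cX\Big\}+o_p(1),\qquad \beta_n=\frac{\mu_n^*-\mu_n}{\sigma(X_0)|\ell|},\]
where $\xi$ is standard normal and independent of $\cX$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:el}.} Put
\[g_i=\frac{w_i(Y_i-\hat r(X_i)+\hat r(X_0)-\mu_n)}{\sigma(X_0)|w|},\qquad S=\sum_ig_i,\qquad Q=\sum_ig_i^2 .\]
Then $S=(\xi_n+\beta_n)|\ell|/|w|$, where $\xi_n=\sum_j\ell_j\epsilon_j/(\sigma(X_0)|\ell|)$. By (i), (c2) and the Berry--Esseen inequality, the conditional distribution function of $\xi_n$ converges uniformly, in probability, to that of $\xi$.

The numerator of $g_i$ is $w_i(b_i\epsilon_i-\eta_i+\eta_i')$, where $\eta_i=\sum_j(W_i-(1-b_i)\delta_i)_j\epsilon_j$ and
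\[\max_{i:w_i>0}|\eta_i'|\le Ch^\alpha+\Big|\sum_jw_j\epsilon_j\Big|+|\mu_n-r(X_0)|=o_p(1).\]
Here we used $|w|^2\le\max_iw_i=o_p(1)$. Taking conditional expectations in (ii) gives $\sum_iw_i^2\eta_i^2=o_p(|w|^2)$. Since $\sum_iw_i^3=o_p(|w|^3)$, the third moment bound gives $\max_iw_i|\epsilon_i|=o_p(|w|)$, and the von Bahr--Esseen inequality gives
\[E\Big(\Big|\sum_iw_i^2b_i^2(\epsilon_i^2-\sigma^2(X_i))\Big|^{3/2}\,\Big|\,\cX\Big)\le C\sum_iw_i^3=o_p(|w|^3).\]
Consequently $\max_i|g_i|=o_p(1)$ and $\sqrt Q=|bw|/|w|+o_p(1)$.

By duality, $lr_n^*(\mu_n)$ is the supremum, possibly infinite, of the concave function $2\sum_i\log(1+\lambda g_i)$. On any range $|\lambda|\le O_p(1)$, this function is uniformly within $o_p(1)$ of $2\lambda S-\lambda^2Q$. Fix $\eta>0$.

On the event $|S|\ge\sqrt c(\sqrt Q+\eta)$, the choice $\lambda=\mathrm{sign}(S)\sqrt c/(\sqrt Q+\eta)$ gives
\[lr_n^*(\mu_n)\ge c+c\eta^2/(\sqrt Q+\eta)^2+o_p(1).\]
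On the event $|S|\le\sqrt c(\sqrt Q-\eta)$, we have $Q\ge\eta^2$ and $|S|/Q\le\sqrt c/\eta$. Concavity then gives
\[lr_n^*(\mu_n)=S^2/Q+o_p(1)\le c-c\eta/\sqrt Q+o_p(1).\]
Up to events of vanishing probability, $\{lr_n^*(\mu_n)\le c\}$ thus lies between the two events $\{|S|\le\sqrt c(|bw|/|w|\pm2\eta)\}$. Apply the normal approximation and let $\eta\to0$.\\

\noindent\textit{Proof of Theorem \ref{th:1}.} There are five steps. The geometric estimate needed in Step 3 is proved afterwards as Lemma \ref{lem:overlap}. Write $E_0$ for expectation given $X_0$, under which $h$, $q$ and $k$ are fixed.

Step 1. We control the weights within one ball. For $x$ in the support of $\Pi$, let
\[\rho(x,y)=\frac{\phi_x(h)K(d(x,y)/h)}{\int K(d(x,z)/h)\,\Pi(dz)} .\]
We claim that, with $C$ depending only on $K$,
\begin{equation}\label{eq:rho}
\int\rho(x,y)\,\Pi(dy)=\phi_x(h),\qquad \int\rho(x,y)^p\,\Pi(dy)\le C\phi_x(h)\quad(1\le p\le4).
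\end{equation}
Choose $\Delta\in(0,h)$ with $\phi_x(h-\Delta)=\phi_x(h)/e$. Conditionally on $X\in B(x,h)$, the variable $\tau=(h-d(x,X))/\Delta$ has a log-concave survival function, equal to $1$ at $0$ and to $1/e$ at $1$. Hence $P(\tau\ge t)\le e^{-t}$ for $t\ge1$, and $E\tau^a\ge1/e$. By (c1), $\rho(x,X)\le C\tau^a$, which proves (\ref{eq:rho}).

Put $\rho_i=\rho(X_0,X_i)$, and let $N$ be the number of sample points in $B(X_0,h)$. Chebyshev's inequality gives $N/k\to1$ and $\sum_i\rho_i/k\to1$ in probability. Also $w_i=\rho_i/\sum_l\rho_l$ and $|w|^2\ge1/N$. With (\ref{eq:rho}) we obtain
\begin{equation}\label{eq:w}
|w|\asymp_pk^{-1/2},\qquad \sum_iw_i^3=O_p(k^{-2}),\qquad \max_iw_i=O_p(k^{-3/4}).
\end{equation}

Step 2. We show that the ball around a neighbor is rarely much lighter than the test ball. Given $X_0$, let $X'$ have law $\Pi(\cdot\,|B(X_0,h))$, and set $R=\phi_{X'}(h)/q$. Then
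\begin{equation}\label{eq:R}
P(R\le t)\le t,\qquad t>0 .
\end{equation}
For a global bandwidth, $E(1/R)=\iint 1\{d(x_0,x)\le h\}\phi_x(h)^{-1}\Pi(dx_0)\Pi(dx)=1$, and Markov's inequality applies. For a local bandwidth, the relations $d(x_0,x)\le h$ and $\phi_x(h)\le tq$ imply $\phi_x(d(x,x_0))\le tq$. For each $x$, the set of $x_0$ satisfying this last inequality has probability at most $tq$. Integrating over $x$ and dividing by $q$ gives (\ref{eq:R}).

Step 3. We show that the doubly smoothed weights are negligible. Put $\rho_{ij}=\rho(X_i,X_j)$ and $R_i=\phi_{X_i}(h)/q$. Let $V$ be the matrix with zero diagonal and $V_{ij}=\rho_{ij}/\sum_{l\ne i}\rho_{il}$ for $j\ne i$, where $0/0=0$. Then $W_{ij}\le V_{ij}$ for $j\ne i$. Our aim is
\begin{equation}\label{eq:wV}
|wV|=o_p(k^{-1/2}),\qquad\mbox{or equivalently}\qquad k^{-1/2}\Big|\sum_i\rho_iV_i\Big|=o_p(1).
\end{equation}
Let $G_i$ be the event $\sum_{l\ne i}\rho_{il}\ge kR_i/4$. By (\ref{eq:rho}) and Chebyshev's inequality, $P(G_i^c|X_0,X_i)\le C/(kR_i)$ for $n\ge2$. On $G_i$ we have $V_{ij}\le4\rho_{ij}/(kR_i)$, and always $|V_i|\le1$. Taking second moments shows that
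\[E(|V_i|+1_{G_i^c}\,|\,X_0,X_i)\le C(kR_i)^{-1/2}.\]
Write $\rho'=\rho(X_0,X')$. For any Borel set $D\subset\mathbb R^2$, it follows that
\begin{align}
E\Big[k^{-1/2}\sum_i\rho_i(|V_i|+1_{G_i^c})1_D(R_i,\rho_i)\Big]&\le CE[\rho'R^{-1/2}1_D(R,\rho')]\label{eq:D1}\\
&\le CP\{(R,\rho')\in D\}^{1/8}.\label{eq:D2}
\end{align}
The last line uses H\"older's inequality with exponents $4$, $8/5$ and $8$, together with (\ref{eq:rho}) and (\ref{eq:R}). In particular,
\begin{equation}\label{eq:rows}
\sum_iw_i(|V_i|+1_{G_i^c})=O_p(k^{-1/2}).
\end{equation}

Fix $M>1$. Call $i$ regular if $X_i\in B(X_0,h)$, $1/M\le R_i\le M$ and $\rho_i\le M$. Apply (\ref{eq:D1}) to $\{R>M\}$, and (\ref{eq:D2}) to $\{R<1/M\}\cup\{\rho'>M\}$, which has probability at most $2/M$. This shows that the indices that are not regular contribute at most $CM^{-1/8}$, in expectation, to $k^{-1/2}|\sum_i\rho_iV_i|$.

For regular $i$ and $j\ne i$,
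\[V_{ij}\le V_{ij}1_{G_i^c}+\frac{4M}k\rho_{ij}1\{\rho_{ij}>M^2\}+\frac{4M^3}k1\{d(X_i,X_j)\le h\}.\]
Regard each term as a vector indexed by $j$. Given $X_0$ and $X_i$, the expected norm of the first is at most $CM/k$. By (\ref{eq:rho}), that of the second is at most $(4M/k)(CkM/M^4)^{1/2}$. Since $E_0\sum_i\rho_i=k$, these two terms contribute at most $CMk^{-1/2}+CM^{-1/2}$ in $E_0$-expectation.

The third term contributes at most $4M^4k^{-3/2}(\sum_jt_j^2)^{1/2}$, where $t_j$ is the number of regular $i\ne j$ with $d(X_i,X_j)\le h$. Define
\begin{equation}\label{eq:T}
T(y)=\Pi\{x\in B(X_0,h)\cap B(y,h):\ \phi_x(h)\le Mq\}.
\end{equation}
Separating equal and distinct pairs of indices in $t_j^2$ gives
\[k^{-3}E_0\sum_jt_j^2\le M/k+q^{-3}\|T\|_{L^2(\Pi)}^2,\]
which is $o_p(1)$ by Lemma \ref{lem:overlap}. Letting $n\to\infty$ and then $M\to\infty$ proves (\ref{eq:wV}).

Step 4. We prove (b). Take $b_i=1-W_{ii}$. By (\ref{eq:w}) and (\ref{eq:wV}),
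\begin{equation}\label{eq:ell}
|\ell-(w+bw)|\le|wV|=o_p(|w|).
\end{equation}
With (\ref{eq:w}), this gives condition (i) of Lemma \ref{lem:el}. The sum in condition (ii) is at most $\max_iw_i\sum_iw_i|V_i|$, which is $O_p(k^{-5/4})$ by (\ref{eq:w}) and (\ref{eq:rows}). So the lemma applies. Since $2b_i\le1+b_i$, (\ref{eq:ell}) gives $|bw|/|\ell|\le1/2+o_p(1)$. Part (b) follows because $P(|\xi+\beta|\le t)\le P(|\xi|\le t)$ for every $\beta$.

Step 5. We prove (a) and (c). It suffices to show that
\begin{equation}\label{eq:self}
\sum_iw_iW_{ii}=o_p(1).
\end{equation}
Indeed, then $|w-bw|^2\le(\sum_iw_i^3)^{1/2}(\sum_iw_iW_{ii})^{1/2}=o_p(|w|^2)$. Hence $|bw|/|w|\to1$ and, by (\ref{eq:ell}), $|\ell|/|w|\to2$ in probability. In Lemma \ref{lem:el} we have $\beta_n=0$ at $\mu_n^*$, and $\beta_n=O_p(\sqrt kh^\alpha)$ at $r(X_0)$ by (\ref{eq:bias}). Both limits follow.

For the leave-one-out version, Step 4 is unchanged and $W_{ii}\le1_{G_i^c}$. So (\ref{eq:self}) follows from (\ref{eq:rows}), which proves (c).

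For (a) we use exchangeability, in the manner of \cite{stone77}. For distinct $i,j\in\{0,\ldots,n\}$, let $u_{ij}$ be the supremum of $K(d(X_i,X_j)/s)$ over those $s>0$ for which
\[\sum_{0\le l\le n,\ l\ne i}K(d(X_i,X_l)/s)\le M,\]
with $\sup\emptyset=0$. All terms are nondecreasing in $s$, so $\sum_{j\ne i}u_{ij}\le M$. By exchangeability, $E\sum_{i\ge1}u_{i0}=E\sum_{j\ge1}u_{0j}\le M$. If $\sum_{j=1}^nK_{ij}\le M$, then $s=h$ is admissible for $i$ because $K_i\le K_{ii}$, and hence $K_i\le u_{i0}$. Otherwise $W_{ii}\le K(0)/M$. Therefore
\[\sum_iw_iW_{ii}\le\frac{K(0)}M+\frac{\sum_iu_{i0}}{\sum_iK_i}=\frac{K(0)}M+o_p(1).\]
Since $M$ is arbitrary, (\ref{eq:self}) holds and the theorem is proved.

The remark after the theorem on the uncorrected ratio follows from (\ref{eq:w}) and Lemma \ref{lem:el}, with $b_i=1$ and every row of $W$ equal to $w$.\\

The remaining lemma uses two known inequalities. The first is a case of the sharp Young inequality \citep{beckner75,brascamp76}: for functions on $\mathbb R^m$,
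\begin{equation}\label{eq:young}
\|f_1*f_2\|_2\le(16/27)^{m/4}\|f_1\|_{4/3}\|f_2\|_{4/3}.
\end{equation}
The second follows from \cite{borell73}; see Section 3 of \cite{fradelizi15}. If $\psi$ is nonincreasing, integrable and log-concave on $(0,\infty)$, then
\begin{equation}\label{eq:borell}
p\mapsto\frac1{\Gamma(p)}\int_0^\infty t^{p-1}\psi(t)\,dt\quad\mbox{is log-concave on }(0,\infty).
\end{equation}

\begin{lemma}\label{lem:overlap}
Under (c3) and (c4), for each fixed $M$, the function $T$ in (\ref{eq:T}) satisfies $\|T\|_{L^2(\Pi)}=o_p(q^{3/2})$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:overlap}.} Fix $m$, and use (c3) to write points of $H$ as $(u,z)$, with $u\in\mathbb R^m$ and $z\in\bigcap_j\ker e_j^*$. Then $\Pi(du,dz)=f(u)\,du\,\nu(dz)$. Both factors are linear images of $\Pi$, so they are log-concave. In particular, $f$ may be taken positive and continuous on an open set of full probability. Define
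\[A(z,s)=\{u:\|(u,z)\|\le s\},\qquad v(z,s)=\mathrm{vol}_m\,A(z,s),\]
\[I_{z,s}(p)=\int v(z'-z,s)^p\,\nu(dz').\]
The function $v$ is bounded and even in $z$, and nondecreasing in $s$. For $z$ in the support of $\nu$ and $s>0$, we have $I_{z,s}(1)>0$.

We first bound the variation of the section volumes. By the Brunn--Minkowski inequality, $v(\cdot,s)^{1/m}$ is concave on the convex set where it is positive. As $\nu$ is log-concave, so is the function $\psi(t)=\nu\{z':v(z'-z,s)^{1/m}>t\}$. Since $I_{z,s}(p)=mp\int t^{mp-1}\psi(t)\,dt$, (\ref{eq:borell}) shows that $I_{z,s}(p)/\Gamma(mp+1)$ is log-concave in $p$. Moreover,
\[(\log\Gamma(t+1))''=\sum_{j\ge1}(t+j)^{-2}\le1/t=(t\log t)''.\]
Hence $p^{-mp}I_{z,s}(p)$ is log-concave too. Using $1=\frac23\cdot\frac34+\frac13\cdot\frac32$, we obtain
\begin{equation}\label{eq:loss}
I_{z,s}(3/4)\,I_{z,s}(3/2)^{1/2}\le(9/8)^{3m/4}I_{z,s}(1)^{3/2}.
\end{equation}

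Now write $X_0=(U_0,Z_0)$ and condition on $U_0=u_0$, so that $Z_0$ has law $\nu$. Put $f_0=f(u_0)$. Because the $e_j^*$ are continuous, there is $\delta=\delta(u_0)>0$ such that $f_0/2\le f(u)\le2f_0$ whenever $(u,z)$ is within $2\delta$ of a point with first component $u_0$. We work on the event $h\le\delta$.

For $x=(u,z)\in B(X_0,h)$ we have $\phi_x(h)\ge f_0I_{z,h}(1)/2$. Every $x$ counted in (\ref{eq:T}) therefore has its second component in
\[D=\{z:I_{z,h}(1)\le2Mq/f_0\}.\]
It follows that
\[T(u',z')\le2f_0\int_D\big(1_{A(z-Z_0,h)}*1_{A(z'-z,h)}\big)(u'-u_0)\,\nu(dz).\]
The function $T$ vanishes outside $B(X_0,2h)$, and $f\le2f_0$ on that ball. Minkowski's integral inequality and (\ref{eq:young}) give
\begin{equation}\label{eq:gain}
\|T\|_{L^2(\Pi)}\le(2f_0)^{3/2}(16/27)^{m/4}\int_Dv(z-Z_0,h)^{3/4}I_{z,h}(3/2)^{1/2}\,\nu(dz).
\end{equation}

To average over $Z_0$, we need a radius $g(z)>0$ that does not depend on $Z_0$ and satisfies
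\begin{equation}\label{eq:g}
h\le g(z)\quad\mbox{and}\quad I_{z,g(z)}(1)\le2Mq/f_0\qquad\mbox{for $\nu$-almost all }z\in D.
\end{equation}
For a global bandwidth, take $g(z)=h$. For a local bandwidth $q$ is nonrandom, and we take $g(z)=\sup\{s\le\delta:I_{z,s}(1)\le2Mq/f_0\}$. Note that $I_{z,s}(1)$ is the measure of $B((u_0,z),s)$ under $du\,\nu(dz)$, and that this measure is comparable to $\Pi$ on $B((u_0,z),\delta)$. For $z$ in the support of $\nu$, spheres about $(u_0,z)$ are $\Pi$-null. So $I_{z,s}(1)$ is continuous in $s\le\delta$ and tends to zero with $s$. The supremum is therefore positive and attained, and (\ref{eq:g}) holds.

Insert (\ref{eq:g}) into (\ref{eq:gain}) and extend the integral to all $z$:
\[\frac{\|T\|_{L^2(\Pi)}}{q^{3/2}}\le(4M)^{3/2}\Big(\frac{16}{27}\Big)^{m/4}\int\frac{v(z-Z_0,g(z))^{3/4}\,I_{z,g(z)}(3/2)^{1/2}}{I_{z,g(z)}(1)^{3/2}}\,\nu(dz).\]
Averaging over $Z_0$ turns the first factor of the numerator into $I_{z,g(z)}(3/4)$, and (\ref{eq:loss}) applies. Since $(16/27)(9/8)^3=27/32$, we conclude that
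\[E\big[q^{-3/2}\|T\|_{L^2(\Pi)}1\{h\le\delta(U_0)\}\big]\le(4M)^{3/2}(27/32)^{m/4}.\]
For fixed $m$, $P(h>\delta(U_0))\to0$. Letting $n\to\infty$ and then $m\to\infty$ proves the lemma.\\

\noindent\textit{Proof of Theorem \ref{th:2}.} We shall take $\delta<1$, so that $q\to0$ and $h\to0$. We use exponential tilting. Choose $\theta>0$ with $\sum_j\lambda_j/(1+\theta\lambda_j)=h^2$, and put $s_j=\theta\lambda_j$ and $J=\theta^{1/\gamma}$. Then $J\to\infty$ and $s_j\asymp(J/j)^\gamma$. Comparison with integrals shows that each of
\[\sum_j\frac{s_j}{1+s_j},\quad\sum_j\frac{s_j}{(1+s_j)^2},\quad\sum_j\frac{s_j^2}{(1+s_j)^2},\quad\sum_j\Big\{\log(1+s_j)-\frac{s_j}{1+s_j}\Big\}\]
is of exact order $J$. Let $\Lambda=e^{\theta h^2/2}\prod_j(1+s_j)^{-1/2}$. Then $-\log\Lambda\asymp J$ and $h^2\asymp J^{1-\gamma}$.

Let $\tilde E$ denote expectation under the law proportional to $e^{-\theta\|x\|^2/2}\Pi(dx)$, and put $\zeta=\theta(\|X\|^2-h^2)$. Then $\phi_0(h)=\Lambda\tilde E[e^{\zeta/2}1\{\zeta\le0\}]$. Under this law, $\zeta$ is distributed as $\sum_js_j(1+s_j)^{-1}(\xi_j^2-1)$ with independent standard normal $\xi_j$. Its variance is of order $J$, and it is asymptotically normal by Lyapunov's theorem. Hence
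\[\Lambda e^{-C\sqrt J}\le\phi_0(h)\le\Lambda,\qquad -\log\phi_0(h)\asymp J.\]

Let $\pi=P(\|X_1-x_0\|\le h,\ \|X_2-X_1\|\le h)$. This is the Gaussian measure of a translate, by $(x_0,x_0)$, of a symmetric convex set. By Anderson's inequality it is largest at $x_0=0$. The $j$th coordinates of $X_1$ and $X_2-X_1$ have covariance matrix $\lambda_j\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$, so
\begin{align*}
\pi&\le e^{\theta h^2}Ee^{-\theta(\|X_1\|^2+\|X_2-X_1\|^2)/2}=e^{\theta h^2}\prod_j(1+3s_j+s_j^2)^{-1/2}\\
&=\Lambda^2\prod_j\Big(1+\frac{s_j}{(1+s_j)^2}\Big)^{-1/2}\le\Lambda^2e^{-J/C}.
\end{align*}
Thus there is $\eta>0$, depending only on $\Pi$, such that $\pi\le\phi_0(h)^{2+2\eta}$ for small $h$. By the assumption on $x_0$, $\pi\le q^{2+\eta}$ for large $n$. Take $\delta<\eta/(2+\eta)$. Then $n^2\pi\le k^{2+\eta}n^{-\eta}\to0$.

With probability tending to one, therefore, no $X_i\in B(x_0,h)$ has another sample point within distance $h$. Then $\hat r(X_i)=Y_i$ whenever $K_i>0$, and the constraint becomes $(\hat r(x_0)-\mu)\sum_ip_iK_i=0$. Step 1 of the proof of Theorem \ref{th:1} is valid at any fixed point of the support, so some $K_i$ is positive with probability tending to one. For $\mu\ne\hat r(x_0)$ the constraint then forces $\prod_ip_i=0$, which is the first assertion. By (\ref{eq:w}) and the Berry--Esseen inequality, $P(\hat r(x_0)=r(x_0))\to0$, so the coverage tends to zero.

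Finally, $k\to\infty$ implies $J\le C\log n$. If $kh^{2\alpha}=O(1)$, then $k\le C(\log n)^{\alpha(\gamma-1)}$, which is eventually below $n^\delta$.\\

\noindent\textit{Proof of Theorem \ref{th:3}.} (a) Join distinct $i,j\in\{0,\ldots,n\}$ when $d(X_i,X_j)\le h$, and write $i\sim j$. Let $D_i$ be the degree of $i$, so that $N=D_0\to\infty$ in probability. Put
\[A_n=\sum_{i\sim0}1/D_i .\]
This is a sample version of the conjugate function of \cite{aldaz17}. The sum of $\sum_{i\sim j}1/D_i$ over all vertices $j$ is the number of non-isolated vertices. By exchangeability, $EA_n\le1$.

If $i\sim0$, then $\sum_{j=1}^nK_{ij}=D_i$, because the index $i$ takes the place of $0$. Hence $wW$ is a probability vector with entries at most $A_n/N$, and $|wW|^2\le A_n/N$. Since $|w|^2=1/N$ and both vectors are nonnegative,
\[\kappa_n\le4+|wW|^2/|w|^2\le4+A_n .\]
Also $\sum_{j\sim0}\ell_j\ge1$, so $\kappa_n\ge1$ by the Cauchy--Schwarz inequality. These bounds and $\max_j|\ell_j|\le(2+A_n)/N$ give condition (i) of Lemma \ref{lem:el}. Condition (ii) holds with $b_i=1$, since $\sum_iw_i^2|W_i|^2=A_n/N^2$. The lemma with cutoff $c\kappa_n$ completes the proof of (a).

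(b) By Lemma \ref{lem:el} and (\ref{eq:bias}), the coverage is $EF(c/\kappa_n)+o(1)$, which is at most $F(c)+o(1)$. The derivative of $t\mapsto F(c/t)$ is a negative multiple of $t^{-3/2}e^{-c/(2t)}$. So this function is decreasing, and convex for $t\ge c/3$. For $c\le12$, Jensen's inequality gives
\[EF(c/\kappa_n)\ge EF\big(c/(4+A_n)\big)\ge F(c/5).\]

(c) Let $H=\prod_{l\ge1}(\{0,1\}\times\{1,\ldots,l\})$, with the product of the uniform laws. If two points first differ in coordinate $l$, let their distance be $3^{-l}$ when the binary parts of that coordinate differ, and $2\cdot3^{-l}$ otherwise. In any triangle, either all sides belong to $\{3^{-l},2\cdot3^{-l}\}$ for one $l$, or the two longest sides are equal. Thus $d$ is a metric. It induces the product topology, so $H$ is compact.

Put $p_l=l/(2^ll!)$. The ball $B(x,3^{-l})$ has two parts. The points that agree with $x$ before coordinate $l$ and have the opposite binary part at $l$ have mass $p_l$. The points that agree with $x$ through coordinate $l$ have mass $p_l/l$. Let $l$ be the largest integer with $np_l\ge l$, and take $h=3^{-l}$. Since $p_l/p_{l+1}=2l$, we have $l\le np_l<2l(l+1)$. Hence $k=np_l(1+1/l)\to\infty$ and $kh^{2\alpha}\to0$.

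Among the sample points that agree with $X_0$ before coordinate $l$, let $I$ index those with the opposite binary part at $l$, and $I'$ the others. Each of $\#I$, $\#I'$ and $N$ is $k(1+o_p(1))$, so $w$ gives mass $1-o_p(1)$ to $I$. For $i\in I$, let $n_i$ count the sample points that agree with $X_i$ through coordinate $l$. The row $W_i$ gives mass $\#I'/(\#I'+n_i)$ to $I'$, and
\[E\sum_{i\in I}n_i\le k(1+k/l)=o(k^2).\]
Therefore $wW$ gives mass $1-o_p(1)$ to $I'$. It follows that $\sum_I\ell_j\to2$ and $\sum_{I'}\ell_j\to-1$ in probability. The Cauchy--Schwarz inequality on each set gives $\kappa_n\ge5-o_p(1)$. Since $E\kappa_n\le5$, we have $E(\kappa_n-5)_+\le E(5-\kappa_n)_+\to0$, so $\kappa_n\to5$ in probability. Lemma \ref{lem:el} and (\ref{eq:bias}) now give the limit $5\chi_1^2$.

\end{document}
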